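# The Cost of Learning by Relative Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of learning a hidden vertex in a known graph. In the Learning By Distances (LBD) model the student is told how far his hypothesis is from the target. In the Relative Distances (RD) model of Fraiman and Ben-David he is only told how the distances of two hypotheses compare. We ask how many comparisons may be needed in an $n$-vertex graph in which $k$ distance queries suffice.

We determine the answer up to absolute constant factors. For connected undirected graphs it is $\min\{3^k k^{-1}\log n,\ \sqrt{kn}\}$, for all $2\le k\le n$. For strongly connected digraphs it is $\sqrt{kn}$, for all $3\le k\le n$. Hence the largest ratio between the two complexities is $\Theta(\sqrt{n/\log n})$ for graphs and $\Theta(\sqrt n)$ for digraphs.

## 1 Introduction

We investigate how much a student loses when distances are replaced by comparisons of distances. The LBD model is due to Ben-David, Itai and Kushilevitz [BIK]. Fraiman and Ben-David [FB] applied it to the shortest-path metric of a graph and introduced the RD model. They showed that the two models learn the same classes in bounded spaces, and that the query complexities satisfy $l_{LBD}\le 2\,l_{RD}$. They also found a gap: an $n$-vertex path is learned by two distance queries, but requires $\Omega(\log n)$ comparisons. We determine how large the gap can be.

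Both kinds of information have since been studied under other names. Up to one query, $l_{LBD}$ is the *sequential metric dimension* of the graph [Se, OT]. The *centroidal dimension* of Foucaud, Klasing and Slater [FKS] is a non-adaptive relative of the RD model. On a path it is $\Theta(\sqrt n)$, although $O(\log n)$ adaptive comparisons suffice there. Bosek et al. [BGG] use relative distances against a moving target. Dereniowski, Gordinowicz and Prałat [DGP] study adaptive comparisons with arbitrarily broken ties, and separate queries on edges from queries on general pairs. We know of no earlier separation of $l_{RD}$ from $l_{LBD}$ on graphs beyond the logarithmic one.

In the other direction, the binary search of Emamjomeh-Zadeh, Kempe and Singhal [EKS] can be carried out with $O(\Delta\log n)$ comparisons in an undirected graph of maximum degree $\Delta$. If $k$ distance queries suffice then $\Delta<3^k$, so $l_{RD}=O(3^k\log n)$. Once $k\ge\log_3 n$, this is no better than exhaustive search.

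Our main upper bound is
$$l_{RD}\le 36\sqrt{n\cdot l_{LBD}}+1 .$$
It holds for every concept class in every connected graph or strongly connected digraph. Our lower bounds show that it is tight, and that in undirected graphs the exponential dependence on $k$, with base 3, is necessary until this bound takes over.

Section 3 gives two general tools, one of them due to Moshkov and Hegedűs. The upper bounds are proved in section 4 and the lower bounds in section 5. In section 6 we combine them. We also show there that the square-root bound fails if edges may have lengths 2 and 3, or if the teacher may conceal ties.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph or a strongly connected digraph, known to the student. An undirected edge is regarded as two opposite arcs. The number of arcs on a shortest path from $x$ to $y$ is $d(x,y)$, and $d(x,K)=\min_{y\in K}d(x,y)$. A *concept class* is a set $C\subseteq V$, and the teacher holds a target $t\in C$. Hypotheses may be any vertices. As in the graph setting of [FB], the teacher is accurate and the target must be found exactly.

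An *LBD query* is a vertex $x$. The response is $d(x,t)$, and the response $0$ means SUCCESS.

An *RD query*, or *comparison*, is a pair $(x,y)$. The response is SUCCESS if $y=t$, and otherwise it is
$$r_t(x,y)\stackrel{\rm def}{=}\operatorname{sign}\big(d(x,t)-d(y,t)\big)\in\{-1,0,1\}.$$

### 2.1 Measures of Complexity

We count queries, including the successful one. Let $l_{LBD}(G,C)$ and $l_{RD}(G,C)$ be the worst-case numbers of queries made by optimal deterministic students. We omit $C$ when $C=V$.

**Definition 1** *$R(n,k)$ is the maximum of $l_{RD}(G)$ over connected undirected graphs $G$ with at most $n$ vertices and $l_{LBD}(G)\le k$. The same maximum over strongly connected digraphs is $\vec R(n,k)$.*

Logarithms without a base are binary. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

## 3 General Bounds on the Number of Comparisons

The two results of this section hold for any distance function on a finite set.

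**Definition 2** *A* table *is a function $f:V\times V\to\{-1,0,1\}$. A target $t$* agrees *with $f$ on a set $Q$ of pairs if $r_t=f$ on $Q$. The set $Q$* specifies *$f$ if at most one $t\in C$ agrees with $f$ on $Q$.*

A table need not come from any target. The next theorem is a version of the extended teaching dimension bound of Moshkov [Mo] and Hegedűs [He]. We include a proof for our three-valued queries. The student appears in figure 1 in the appendix.

**Theorem 1** *[Mo, He] Let $\theta\ge2$. If every table is specified by at most $\theta$ pairs, then*
$$l_{RD}(G,C)\le 1+2\theta\lceil\log_\theta|C|\rceil .$$

**Proof** A *candidate* is a member of $C$ consistent with the responses so far. The student works in phases, and stops if he receives SUCCESS. Consider a phase that starts with $M>1$ candidates.

As long as there is a pair for which each of the three signs would eliminate at least $M/\theta$ candidates, the student queries it. This happens at most $\theta$ times. Afterwards, every pair $(x,y)$ has a sign $f(x,y)$ with which fewer than $M/\theta$ candidates disagree. The student queries a set of at most $\theta$ pairs that specifies this table $f$. If all responses are those given by $f$, one candidate is left. Otherwise fewer than $M/\theta$ are left.

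Thus after $\lceil\log_\theta|C|\rceil$ phases the target is known, and one more query succeeds. □

For lower bounds we use a recursive analogue of the uniform sets of [FB]. Let $T_{m,h}$ be the full rooted tree of depth $h$ in which every internal node has $m$ children.

**Definition 3** *$G$* hides *$T_{m,h}$ if the leaves of $T_{m,h}$ are vertices of $G$, and every non-root node $v$ has a* branch *$B_v\subseteq V$, such that:*

1. *Every leaf belongs to its own branch, siblings have disjoint branches, and the branch of a node contains the branches of its children.*
2. *Every internal node $u$ has a table $f_u$ such that $r_t(x,y)=f_u(x,y)$ whenever $v$ is a child of $u$, $t$ is a leaf in $B_v$, and $x,y\notin B_v$.*

**Theorem 2** *If $G$ hides $T_{m,h}$ then $l_{RD}(G)\ge h(m-1)/4$.*

**Proof** Fix a student, and let $t$ be a uniformly random leaf. We produce the responses by an assistant who does not know $t$. She keeps a current node $u$, initially the root. She may *test* a child $v$ of $u$, that is, ask whether $t\in B_v$. If so, $v$ becomes the current node. Otherwise the test *fails*.

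Given a query $(x,y)$, she makes tests as long as the current node has an untested child whose branch contains $x$ or $y$. If she reaches a leaf, she knows $t$ and can respond. If she stops at an internal node $u$, then the child $v$ with $t\in B_v$ is untested, so $x,y\notin B_v$. In this case $y\ne t$, and the correct response is $f_u(x,y)$. In particular, the student cannot succeed before the assistant reaches $t$.

After a failed test of a branch containing $x$, no branch tested later contains $x$. The same holds for $y$. So each query causes at most two failed tests.

Suppose that the assistant has just reached an internal node $u$. The correct child is then uniformly distributed, and the order in which the children will be tested, as long as the tests fail, is determined. Hence the expected number of failed tests at $u$ is $(m-1)/2$. The expected total is $h(m-1)/2$, and the expected number of queries is at least half of this. □

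**Remark** Since the proof uses a fixed distribution of targets, the bound also holds for the expected number of queries of a randomized student.

## 4 Upper Bounds

By Theorem 1 it is enough to specify tables. We first dispose of the tables that are locally impossible.

**Lemma 1** *Let $f$ be a table. Either $f$ is specified by at most three pairs, or there is a map $\lambda$ from $V$ onto a set $\{0,\dots,H\}$ such that*

1. *$f(x,y)=\operatorname{sign}(\lambda(x)-\lambda(y))$ for all $x,y$, and*
2. *$\lambda(y)\ge\lambda(x)-1$ for every arc $(x,y)$.*

**Proof** For every $t$ we have $r_t(x,y)=-r_t(y,x)$, and the relation $r_t(x,y)\le0$ is transitive. If $f$ lacks one of these properties, there are at most three pairs on which no target agrees with $f$. Otherwise $f(x,y)\le0$ is a total preorder. Numbering its classes in increasing order gives a map $\lambda$ with property 1.

Suppose that an arc $(x,y)$ violates property 2. Choose $z$ with $\lambda(y)<\lambda(z)<\lambda(x)$. A target that agrees with $f$ on $(y,z)$ and $(z,x)$ would satisfy $d(x,t)\ge d(y,t)+2$, which is impossible. So these two pairs specify $f$. □

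We call $\lambda(x)$ the *level* of $x$. Our first bound is a short combination of known ideas: Theorem 1, the fact that only the target has no neighbor closer to the target (used in [FB, EKS]), and the usual degree bound for metric dimension [KRR].

**Theorem 3** *Let $G$ be a connected undirected graph with at most $n$ vertices, and let $l_{LBD}(G)\le k$, where $k\ge2$. Then*
$$l_{RD}(G)\le 1+2\cdot3^{k-1}\left\lceil\frac{\log_3 n}{k-1}\right\rceil .$$

**Proof** If the target is $v$ or a neighbor of $v$, a distance query $x$ has at most three possible responses, namely $d(x,v)$ and $d(x,v)\pm1$. The first $k-1$ responses to an optimal student determine the target. Hence $\deg(v)+1\le3^{k-1}$ for every $v$.

Let $f$ be a table with levels as in Lemma 1, and let $c$ have level 0. If $t$ agrees with $f$ on the pairs $(c,v)$ for all neighbors $v$ of $c$, then no neighbor of $c$ is closer to $t$ than $c$ is. So $t=c$. Thus Theorem 1 applies with $\theta=3^{k-1}\ge3$. □

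For the main bound we need a standard covering argument.

**Lemma 2** *Let $F$ be any digraph with at most $n$ vertices, and let $D\ge1$ be an integer. Let $Y$ be the set of vertices reachable in $F$ from a set $X$. There is a set $Z\subseteq Y$ with $|Z|\le n/D$ such that every vertex of $Y$ is reachable from $X\cup Z$ by a path of length less than $D$.*

**Proof** Divide $Y$ into $D$ classes according to the distance from $X$ modulo $D$, and let $Z$ be a smallest class. A shortest path from $X$ to $y$ either has length less than $D$, or meets every class within its last $D$ vertices. □

**Theorem 4** *Let $G$ be a connected graph or a strongly connected digraph with at most $n$ vertices. If $l_{LBD}(G,C)\le k$, where $2\le k\le n$, then*
$$l_{RD}(G,C)\le36\sqrt{kn}+1 .$$

The idea is that a table predicts the distance from every vertex to the target, up to one unknown additive constant. We confine this constant to $D$ values, simulate the LBD student once for each value, and verify only the predictions that these simulations use.

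**Proof** Let $S$ be an LBD student that learns $C$ in $k$ queries, extended arbitrarily to inconsistent sequences of responses. Let $f$ be a table with levels $\lambda$ as in Lemma 1, and let $V_i$ be the set of vertices of level $i$, which is empty for $i>H$.

Put $D=\lceil\sqrt{n/k}\,\rceil$. Choose $j\in\{D,\dots,2D-1\}$ with $|V_j|\le n/D$, and let $J=\min\{j,H\}$. Call $x$ *low* if $\lambda(x)\le j$, and *high* otherwise. If there is a high vertex, then $J=j$ and $V_j\neq\emptyset$. Define the *prediction*
$$\pi(x)=\begin{cases}\lambda(x)&\text{if $x$ is low,}\\ j+d(x,V_j)&\text{if $x$ is high.}\end{cases}$$

Fix $\rho_0\in V_0$. We build a set $Q$ of pairs in five steps. The construction does not depend on the target. Along the way we record what follows for any $t\in C$ that agrees with $f$ on $Q$, writing $a_t=d(\rho_0,t)$.

*Step 1: bounding the constant.* Apply Lemma 2 to $G$ and $\{\rho_0\}$, and put $(\rho_0,z)$ in $Q$ for each $z$ in the resulting set $Z$. Since $\rho_0$ has level 0, we get $a_t\le d(z,t)$ for all $z\in Z\cup\{\rho_0\}$. One of these distances is less than $D$, so
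$$0\le a_t\le D-1. \tag{1}$$

*Step 2: building a ruler.* Let $1\le i\le J$. By connectivity, some arc $(\rho_i,\rho_i')$ leads from a vertex of level at least $i$ to a vertex of level less than $i$. By Lemma 1, $\rho_i\in V_i$ and $\rho_i'\in V_{i-1}$. Put $(\rho_i,\rho_i')$ and $(\rho_i',\rho_{i-1})$ in $Q$. Then
$$d(\rho_{i-1},t)=d(\rho_i',t)<d(\rho_i,t)\le d(\rho_i',t)+1 .$$
Since distances are integers, $d(\rho_i,t)=a_t+i$ for $0\le i\le J$.

To *check* a vertex $x$ will mean to put $(x,\rho_{\min\{\lambda(x),J\}})$ in $Q$. Every checked vertex $x$ satisfies
$$d(x,t)=a_t+\pi(x)\ \text{ if $x$ is low},\qquad d(x,t)>a_t+j\ge D\ \text{ if $x$ is high}. \tag{2}$$

*Step 3: the separating level.* Check all vertices of $V_j$.

*Step 4: the simulations.* For each $a\in\{0,\dots,D-1\}$ run $S$, responding to each query $x$ with $a+\pi(x)$. Stop after a response 0 or after $k$ queries. Let $X$ be the set of vertices queried in these runs, so that $|X|\le kD$. Check all vertices of $X$.

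*Step 5: excluding shortcuts.* Apply Lemma 2 to the subgraph induced by the high vertices, starting from the high vertices of $X$. Let $Y'$ be the reachable set and $Z'\subseteq Y'$ the set given by the lemma. Check all vertices of $Z'$. Every $y\in Y'$ now has $d(z,y)<D$ for some checked high vertex $z$. By (2), $t\notin Y'$.

We claim that
$$d(x,t)=a_t+\pi(x)\qquad\text{for all }x\in X. \tag{3}$$
For low $x$ this is (2). Let $x\in X$ be high. Since $t\notin Y'$, a shortest path from $x$ to $t$ contains a low vertex. Levels drop by at most one along an arc, so the first low vertex is in $V_j$. By step 3,
$$d(x,t)=\min_{v\in V_j}\big(d(x,v)+d(v,t)\big)=d(x,V_j)+a_t+j=a_t+\pi(x).$$

By (1), one of the runs of step 4 has $a=a_t$. By (3), all responses in that run are the true distances to $t$. Therefore $S$ queries $t$ in that run, and (3) gives $0=a_t+\pi(t)$. Both terms are non-negative, so $a_t=0$ and $t=\rho_0$. Hence $Q$ specifies $f$.

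Steps 1, 3 and 5 add at most $n/D$ pairs each, step 2 adds at most $4D$, and step 4 adds at most $kD$. As $\sqrt{n/k}\le D\le2\sqrt{n/k}$ and $k+4\le 3k$,
$$|Q|\le 3n/D+(k+4)D\le9\sqrt{kn}.$$
Apply Theorem 1 with $\theta=9\sqrt{kn}$. Since $\theta^2\ge |C|$, we have $\lceil\log_\theta|C|\rceil\le2$. □

**Remark** The resulting student runs in time polynomial in $n$, apart from at most $2D$ simulations of $S$.

## 5 Lower Bounds

We need graphs in which distances find *every* vertex quickly, including the vertices on the long paths that make the distances informative. We shall give each such path a label that can be read from a few special vertices. Comparisons can read labels too. To defeat them, we join each hard target to several paths, whose labels together make the target equally far from all the special vertices.

### 5.1 Undirected Graphs

Encoding a ternary word in the distances to a few landmarks is familiar from extremal constructions, for example in [FKS]. Here the words come in triples. Partition $\{0,1,2\}^q$ into $3^{q-1}$ *triples* $\{w,\ w+\mathbf 1,\ w+2\cdot\mathbf 1\}$, where $\mathbf 1$ is the all-ones word and addition is modulo 3. In every coordinate, the words of a triple take all three values.

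**Definition 4** *Let $2\le m\le3^{q-1}$. Give each node $u$ of $T_{m,h}$ an integer* height *$\tau(u)$, so that the root has height 0 and $\tau(v)\ge\tau(u)+3$ whenever $v$ is a child of $u$. The* cable graph *consists of the nodes of $T_{m,h}$, together with the following for every internal node $u$.*

1. *Each child $v$ of $u$ is joined to $u$ by three new internally disjoint paths of length $\tau(v)-\tau(u)$, called* wires. *They are labelled by the three words of a triple, and different children of $u$ get different triples. The $s$-th vertex after $u$ on a wire has* position *$s$. The vertex in position 1 is the* port *of the wire.*
2. *For $1\le i\le q$ there are two new adjacent vertices $b_i^u$ and $e_i^u$, called* probes. *The port of a wire leaving $u$ with label $w$ is joined to $b_i^u$ if $w_i=0$, to $e_i^u$ if $w_i=1$, and to neither if $w_i=2$.*

The following notation will be useful.

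- The *hub* $K_u$ consists of $u$ and its probes.
- $A_u$ consists of $K_u$ and the inner vertices of the wires leaving $u$. For a leaf, $A_u=\{u\}$. The sets $A_u$ partition $V$.
- For a non-root node $v$, the branch $B_v$ consists of the inner vertices of the three wires from its parent, and the sets $A_z$ for all nodes $z$ in the subtree of $v$, including $v$.

If $v$ is a child of $u$, every edge leaving $B_v$ joins a port of one of the three wires from $u$ to $v$ to a vertex of $K_u$.

We extend the heights to all vertices. The probes of $u$ have height $\tau(u)+2$, and a vertex in position $s$ on a wire leaving $u$ has height $\tau(u)+s$.

**Lemma 3** *Let $u$ be an internal node of a cable graph.*

1. *The distance from the root to any vertex $x$ is $\tau(x)$. If $x\in A_u$ then $d(u,x)=\tau(x)-\tau(u)$.*
2. *If $v$ is a child of $u$, $z$ is a node in the subtree of $v$, and $x\notin B_v$, then $d(x,z)=d(x,K_u)+\tau(z)-\tau(u)$.*
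3. *Let $x$ be an inner vertex in position $s$ on a wire leaving $u$ with label $w$. Then $d(x,K_u)=s$ and $d(b_i^u,x)=s+w_i$. Moreover, $d(e_i^u,x)=s$ only if $w_i=1$.*
4. *A vertex of $A_u$ is determined within $A_u$ by its distances from $u,b_1^u,\dots,b_q^u$.*

**Proof** 1. Heights change by at most one along an edge, and in both cases there is a path along which the height increases at every step.

2. Let $y\in K_u$. A path from $y$ to $z$ passes through a port of height $\tau(u)+1$, so its length is at least $1+(\tau(z)-\tau(u)-1)$. By the property of triples, $y$ is adjacent to the port of one of the wires from $u$ to $v$, so this length is attained. Thus $d(y,z)=\tau(z)-\tau(u)$ for all $y\in K_u$. Every path from $x$ to $z$ meets $K_u$, and the claim follows.

3. Let the wire have port $p$, end $v$, and length $L\ge s+1$. A simple path from $x$ to a vertex of $K_u$ starts by following the wire either to $p$, in $s-1$ steps, or to $v$. In the second case its length is at least $1+d(v,K_u)=1+L\ge s+2$. This gives $d(x,K_u)=s$, and shows that $d(e_i^u,x)=s$ only if $p$ is adjacent to $e_i^u$.

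It remains to see that $d(p,b_i^u)=1+w_i$. This is clear for $w_i=0$. For $w_i=1$ the two vertices are non-adjacent and have the common neighbor $e_i^u$. For $w_i=2$ they are non-adjacent and have no common neighbor, since ports are not adjacent to each other. A path of length 3 leads through $u$ and another port.

4. The vertices $u$ and $b_i^u$ are recognized by a distance 0. The probe $e_i^u$ is the only neighbor of $b_i^u$ at distance 2 from $u$. Any other vertex of $A_u$ lies on a wire, and parts 1 and 3 give its position and label. □

By part 2, every cable graph hides $T_{m,h}$, with
$$f_u(x,y)=\operatorname{sign}\big(d(x,K_u)-d(y,K_u)\big).$$
We now choose the heights in two ways. The first keeps the graph small.

**Theorem 5** *For $2\le m\le3^{q-1}$ there is a connected graph $G$ with at most $1+2q+7m+3m^2/q$ vertices such that $l_{LBD}(G)\le q+3$ and $l_{RD}(G)\ge(m-1)/4$.*

**Proof** Take $h=1$, and give the $i$-th leaf the height $2+\lceil i/q\rceil$. Its branch has $4+3\lceil i/q\rceil\le7+3m/q$ vertices, which gives the bound on the size. Theorem 2 gives the bound on $l_{RD}$.

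Let $u$ be the root. The LBD student queries $u$, $b_1^u$ and $e_1^u$. The three responses are equal and at least 3 if and only if $t$ is a leaf. Indeed, a leaf gives such responses by Lemma 3(2). A hub vertex is within distance 2 of $u$. An inner vertex of a wire would need both $w_1=0$ and $w_1=1$, by Lemma 3(3).

If $t$ is a leaf, the student tries the at most $q$ leaves of the observed height. Otherwise $t\in A_u$. He then queries $b_2^u,\dots,b_q^u$, identifies $t$ by Lemma 3(4), and queries it. In both cases he makes at most $q+3$ queries. □

The second choice makes the LBD complexity independent of the depth.

**Theorem 6** *Let $q\ge2$, $m=3^{q-1}$ and $h\ge1$. There is a connected graph $G$ with at most $48m^{2h}$ vertices such that $l_{LBD}(G)\le q+3$ and $l_{RD}(G)\ge h(m-1)/4$.*

**Proof** List the nodes of $T_{m,h}$ in depth-first preorder as $v_0,\dots,v_{N-1}$, and let $\tau(v_i)=3i$. Each node accounts for itself, at most $9N$ inner vertices on the wires from its parent, and at most $2q\le 2N$ probes. As $N\le2m^h$, there are at most $12N^2\le48m^{2h}$ vertices. Theorem 2 gives the bound on $l_{RD}$.

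Let $u$ be the node with $t\in A_u$. The LBD student queries the root and learns $\tau(t)$. He then queries $z=v_{\lfloor\tau(t)/3\rfloor}$, the last node of height at most $\tau(t)$. We claim that
$$d(z,t)=\tau(t)+\tau(z)-2\tau(u). \tag{4}$$
If $z=u$, this is Lemma 3(1). This case includes all targets that are nodes or probes.

Otherwise $t$ is an inner vertex of a wire from $u$ to a child $v$, and $\tau(u)<\tau(z)<\tau(v)$. By the definition of preorder, $z$ is in the subtree of an earlier child $v'$ of $u$. Since $t\notin B_{v'}$, Lemma 3(2) gives $d(t,z)=d(t,K_u)+\tau(z)-\tau(u)$. Lemma 3(3) gives $d(t,K_u)=\tau(t)-\tau(u)$, and (4) follows.

From (4) the student computes $\tau(u)$, and hence $u$. If $u$ is a leaf, he has already succeeded. Otherwise he knows $d(u,t)=\tau(t)-\tau(u)$. He queries $b_1^u,\dots,b_q^u$, identifies $t$ by Lemma 3(4), and queries it. □

### 5.2 Directed Graphs

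In a digraph, two queries can read an arbitrarily large label.

**Theorem 7** *For all integers $g\ge1$ and $D\ge2$ there is a strongly connected digraph $G$ with at most $7gD^2$ vertices such that $l_{LBD}(G)\le g+2$ and $l_{RD}(G)\ge(gD-1)/4$.*

**Proof** The hub $K$ consists of two directed paths $b_0\to\cdots\to b_D$ and $e_0\to\cdots\to e_D$. For each $1\le i\le D$ add $g$ disjoint *cables of type $i$*. Such a cable consists of two directed paths with a common *tip* $z$,
$$x_1\to\cdots\to x_{D+i-1}\to z,\qquad y_1\to\cdots\to y_{D+i-1}\to z .$$
The vertex $x_1$ receives arcs from $b_i$ and from all of $e_0,\dots,e_D$. The vertex $y_1$ receives arcs from $e_i$ and from all of $b_0,\dots,b_D$. The tip sends arcs to $b_0$ and $e_0$. The digraph is strongly connected, and has $2D+2+3gD^2\le7gD^2$ vertices.

A cable can be entered only from $K$, through $x_1$ or $y_1$, and every hub vertex has an arc to one of these two. So the tip $z$ of a cable of type $i$ satisfies $d(v,z)=d(v,K)+D+i$ for every $v$ outside that cable. Hence $G$ hides $T_{gD,1}$, with the tips as leaves and the cables as branches. Theorem 2 gives the bound on $l_{RD}$.

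Only tips have arcs to $b_0$ or $e_0$, so $d(b_0,e_0)=d(e_0,b_0)=D+2$. The distances from these two vertices are therefore as follows.

| $t$ | $d(b_0,t)$ | $d(e_0,t)$ |
|---|---|---|
| $b_j$ | $j$ | $j+D+2$ |
| $e_j$ | $j+D+2$ | $j$ |
| $x_s$ of type $i$ | $s+i$ | $s$ |
| $y_s$ of type $i$ | $s$ | $s+i$ |
| tip of type $i$ | $D+i$ | $D+i$ |

The difference of the two distances determines the row, and the distances then determine the indices. So two queries leave at most $g$ candidates, which the student tries in turn. □

## 6 The Gap Between RD and LBD

**Theorem 8** *For all $2\le k\le n$,*
$$R(n,k)=\Theta\left(\min\left\{\frac{3^k}{k}\log n,\ \sqrt{kn}\right\}\right).$$
*For all $3\le k\le n$, $\ \vec R(n,k)=\Theta(\sqrt{kn})$.*

**Proof** *Upper bounds.* Theorem 4 gives $O(\sqrt{kn})$ in both statements. If $3^{k-1}\le n$, Theorem 3 gives $R(n,k)=O(3^kk^{-1}\log n)$. If $3^{k-1}>n$, then $k^3\le3^k$ implies $\sqrt{kn}\le3^k/k$, so the minimum is $\sqrt{kn}$.

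*Lower bounds.* The clique on $k$ vertices has $l_{LBD}\le k$, and it hides $T_{k,1}$ with single vertices as branches. This settles both statements when $k\ge n/100$. Assume that $k<n/100$.

For digraphs, apply Theorem 7 with $g=k-2$ and $D=\lfloor\sqrt{n/(7g)}\rfloor\ge3$. Then $gD=\Omega(\sqrt{kn})$.

For undirected graphs with $k\le5$, the $n$-vertex path has $l_{LBD}=2$ and $l_{RD}\ge\log_4n$ [FB]. So let $k\ge6$, and put $q=k-3$ and $M=3^{q-1}\ge9$.

If $n\ge M^4$, apply Theorem 6 with $h=\lfloor\frac14\log_Mn\rfloor\ge1$. The graph has at most $48M^{2h}\le M^{4h}\le n$ vertices, and $h(M-1)/4=\Omega(3^kk^{-1}\log n)$.

If $n<M^4$, apply Theorem 5 with $m=\min\{M,\lfloor\sqrt{qn}/3\rfloor\}\ge2$. Since $q<n/100$, the graph has at most $3n/100+7n/30+n/3<n$ vertices. In this case $\log n=O(k)$, so $M=\Omega(3^kk^{-1}\log n)$. Also $q\ge k/2$. Hence $(m-1)/4$ has the required order. □

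**Corollary 9** *The maximum of $l_{RD}(G)/l_{LBD}(G)$ over connected graphs with at most $n$ vertices is $\Theta(\sqrt{n/\log n})$. Over strongly connected digraphs it is $\Theta(\sqrt n)$.*

**Proof** Let $G$ be undirected and $k=l_{LBD}(G)$. If $k\ge\frac14\log_3n$, the ratio is $O(\sqrt{n/k})=O(\sqrt{n/\log n})$. Otherwise it is $O(n^{1/4}\log n)$. Theorem 8 with $k=\lceil\log_3n\rceil$ gives the matching lower bound. For digraphs use Theorem 4, and Theorem 8 with $k=3$. □

The ruler in the proof of Theorem 4 uses two features of the model: edges have unit length, and the teacher reports ties. Without either one, the gap becomes almost linear.

**Example** We allow edges of lengths 2 and 3. For each of the $2^q$ words $w=w_0\cdots w_q$ over $\{2,3\}$ with $w_0=2$, take a path $x_{w,0},\dots,x_{w,q}$ whose edges have length 3. Add vertices $b_0,\dots,b_q$, and join $b_j$ to each $x_{w,j}$ by a *rung* of length $w_j$. There are $n=(q+1)(2^q+1)$ vertices. Any two rungs have total length at least 4, so
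$$d(b_j,x_{w,i})=3|i-j|+w_j,\qquad d(x_{w',j},x_{w,0})=3j+4\quad(w'\ne w).$$
By the first formula, querying $b_0,\dots,b_q$ either succeeds or reveals $i$, as the only index with a response of at most 3, and then $w$. So $l_{LBD}\le q+2=O(\log n)$.

For the target $x_{w,0}$, the vertex $b_j$ is at distance $3j+2$ or $3j+3$, and the $j$-th vertices of all other paths are at distance $3j+4$. The order of these distances does not depend on $w$. So the graph hides $T_{2^q,1}$, with the paths as branches, and $l_{RD}=\Omega(n/\log n)$.

**Example** We let the teacher break ties as he wishes, as in [DGP]. Consider the graph on $\{1,\dots,n\}$ in which distinct $x$ and $y$ are adjacent if $x+y>n$. Its diameter is at most 2. A distance query $x$ either succeeds or reveals whether $t>n-x$, so $l_{LBD}\le\lceil\log n\rceil+1$.

If $x<y$ and $t\ne x$, then $d(y,t)\le d(x,t)$. A teacher who always declares the larger vertex to be closer is therefore consistent with every target that has not appeared in a query. He forces at least $n/2$ comparisons.

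## References

[BGG] Bosek B., Gordinowicz P., Grytczuk J., Nisse N., Sokół J., and Śleszyńska-Nowak M., "Centroidal Localization Game", *Electronic Journal of Combinatorics* 25(4), P4.62, 2018.

[BIK] Ben-David S., Itai A., and Kushilevitz E., "Learning by Distances", *Proceedings of COLT*, 1990, pp. 232-245.

[DGP] Dereniowski D., Gordinowicz P., and Prałat P., "Edge and Pair Queries – Random Graphs and Complexity", arXiv:2203.06006.

[EKS] Emamjomeh-Zadeh E., Kempe D., and Singhal V., "Deterministic and Probabilistic Binary Search in Graphs", *Proceedings of STOC*, 2016. arXiv:1503.00805.

[FB] Fraiman R., and Ben-David S., "Algorithms for Learning by Distances", manuscript dated July 23, 2001.

[FKS] Foucaud F., Klasing R., and Slater P.J., "Centroidal Bases in Graphs", arXiv:1406.7490.

[He] Hegedűs T., "Generalized Teaching Dimensions and the Query Complexity of Learning", *Proceedings of COLT*, 1995, pp. 108-117.

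[KRR] Khuller S., Raghavachari B., and Rosenfeld A., "Landmarks in Graphs", *Discrete Applied Mathematics* 70, pp. 217-229, 1996.

[Mo] Moshkov M.Yu., "Conditional Tests" (in Russian), *Problemy Kibernetiki* 40, pp. 131-170, 1983.

[OT] Ódor G., and Thiran P., "Sequential Metric Dimension for Random Graphs", arXiv:1910.10116.

[Se] Seager S., "A Sequential Locating Game on Graphs", *Ars Combinatoria* 110, pp. 45-54, 2013.

## 7 Appendix

```
INPUT: G, C, θ                (* stop whenever a response is SUCCESS *)
begin
1.  W := C                    (* the candidates, updated after every query *)
2.  while |W| > 1 do
3.     M := |W|
4.     while for some pair, every sign eliminates at least M/θ members of W do
5.        query that pair
6.     for every pair (x,y) do
7.        f(x,y) := a most frequent value of r_t(x,y) over t in W
8.     Q := a set of at most θ pairs that specifies f     (* section 4 *)
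9.     query every pair in Q
10. query (t,t), where W = {t}
end
```

Figure 1: The RD student of Theorems 1, 3 and 4
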